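# The List Spectrum of the Generalized Jensen–Shannon Divergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $m$ distributions be drawn independently, with replacement, from a finite weighted family, and let $J_m$ be their expected equal-weight Jensen–Shannon divergence. The sequence $(J_m)$ is shown to be a unique mixture of the sequences generated by list channels, whose output is a random list containing the input. Every such mixture occurs if continuous families are admitted. Each linear inequality among finitely many $J_m$ thus reduces to a polynomial inequality in one variable. The best lower bound on the divergence of the whole family in terms of the exact values $J_2,\dots,J_m$ is given by Gaussian quadrature. For a family of $n$ distributions its error is at most $\ln(1+2n/m^2)$. When $n/m^2$ is large, no function of these values has a worst-case error of smaller order.

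*Index Terms*—Jensen–Shannon divergence, mutual information, information inequalities, list channel, moment problem.

## I. Introduction

The Jensen–Shannon divergence of Lin [11] is defined for any finite number of distributions with arbitrary weights. Its two-distribution form has been studied in detail [1], [2]. Less is known about how the divergences of different numbers of distributions constrain one another. Suppose that $m$ members of a family are drawn independently according to their weights, and that $J_m$ is their expected divergence. Which sequences $(J_m)$ can occur? What do the first few terms say about the divergence of the whole family?

The quantity $J_m$ is also the optimal value of the InfoNCE objective [16], [18], [19]. It increases to the mutual information and cannot exceed $\ln m$. Other lower bounds on the mutual information use pairwise Chernoff distances [10] or the joint range of two $f$-divergences [2], [6]. These results do not describe the sequence as a whole. Such a description is available when the distributions have disjoint supports, since everything then depends on the power sums of the weights [24]. It is also known that the accuracy of classification among $m$ random classes is a moment sequence [25], being the probability that $m-1$ conditionally independent comparisons all succeed. We know of no corresponding result for the divergences of overlapping distributions.

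In this correspondence we determine all possible sequences. The extreme ones come from channels that output a random list containing the input. (Uniform posteriors play a similar role in the comparison of entropy with error probability [3].) We show that every family has the same sequence as a unique mixture of these channels. We call the mixing measure the *list spectrum*. Its moments are explicit functions of the $J_m$, and both the generalized Jensen–Shannon divergence and the $\chi^2$ information are integrals with respect to it.

Questions about the $J_m$ thereby become classical moment problems. We use this to find the best lower bound on the divergence of the family given $J_2,\dots,J_m$. For a fixed finite family its error is $O(1/m^2)$, whereas that of $J_m$ itself is of order $1/m$. For families of $n$ distributions, $m$ of order $\sqrt n$ is necessary and sufficient for these values to determine the divergence within a constant. All of our results concern exact expectations under sampling with replacement.

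## II. Sampled Divergences and List Families

A *finite family* consists of distributions $p_1,\dots,p_n$ on a finite alphabet, with positive weights $\pi_1,\dots,\pi_n$ that sum to one. Put $\bar p=\sum_i\pi_ip_i$ and discard the letters with $\bar p(x)=0$. All logarithms are natural. The generalized Jensen–Shannon divergence [11] is

$$JS_\pi=H(\bar p)-\sum_i\pi_iH(p_i).\tag{2.1}$$

It equals the mutual information $I(C;X)$ when $C$ has law $\pi$ and $X$ has conditional law $p_C$. For independent copies $C_1,C_2,\dots$ of $C$, define

$$J_m=E\,H\Big(\frac1m\sum_{a=1}^mp_{C_a}\Big)-\sum_i\pi_iH(p_i).\tag{2.2}$$

This is the expected equal-weight divergence of $p_{C_1},\dots,p_{C_m}$. We call $(J_m)_{m\ge1}$ the *profile* of the family. An average of $m+1$ terms is the average of its leave-one-out averages. The concavity of $H$ and the law of large numbers therefore give

$$0=J_1\le J_2\le\cdots,\qquad \lim_m J_m=JS_\pi.\tag{2.3}$$

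Let $P_a$ be the law of $(C_1,\dots,C_m,X)$ when $X$ is generated from $C_a$. If the index $a$ is a uniform random variable $Z$, then

$$J_m=D\Big(P_1\,\Big\|\,\frac1m\sum_aP_a\Big)=\ln m-H(Z\mid C_1,\dots,C_m,X),\tag{2.4}$$

where $D$ is the Kullback–Leibler divergence. We use (2.4) to define the profile of any pair $(C,X)$ with values in standard Borel spaces.

In a *list family*, $C$ is uniform on $n$ classes and $X$ is a uniformly chosen set of $k$ classes containing $C$. Put $\theta=k/n$, so that $JS_\pi=\ln(1/\theta)$. The posterior law of $Z$ is uniform on those $a$ for which $C_a$ is in the list. Hence the profile is

$$\lambda_m(\theta)=\ln m-E\ln(1+B),\qquad B\sim\text{Binomial}(m-1,\theta).\tag{2.5}$$

This is a nonincreasing polynomial function of $\theta\in[0,1]$. The relation $\lambda_m(\theta)\uparrow\ln(1/\theta)$ given by (2.3) therefore extends from rational $\theta$ to all of $[0,1]$. If $k$ is random and independent of $C$, we obtain a *mixed list family*. Its profile and divergence are the corresponding averages.

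For $r\ge1$, define the forward differences

$$D_r=\sum_{l=0}^r(-1)^{r-l}\binom rlJ_{l+1},\qquad d_r=\sum_{l=0}^r(-1)^{r-l}\binom rl\ln(l+1).$$

Theorem 1 below shows that $d_r\ne0$. We may thus put

$$\mu_0=1,\qquad \mu_r=1-D_r/d_r.\tag{2.6}$$

For example, $\mu_1=1-J_2/\ln2$ and $\mu_2=1-(2J_2-J_3)/\ln(4/3)$. Newton's interpolation formula and the identity $E\binom Br=\binom{m-1}r\theta^r$ give

$$J_m=\sum_{r=1}^{m-1}\binom{m-1}rd_r(1-\mu_r),\qquad \lambda_m(\theta)=\sum_{r=1}^{m-1}\binom{m-1}rd_r(1-\theta^r).\tag{2.7}$$

The next theorem follows from a familiar integral representation; compare [1], [15].

*Theorem 1:* For a finite family, let

$$w_x(t)=\sum_i\pi_i\big(1-e^{-tp_i(x)}\big),\qquad \gamma(s)=\int_0^\infty(1-e^{-t})^s\,\frac{dt}{t^2}\quad(s>1).$$

Then, for every $r\geq1$, we have $d_r\ne0$ and

$$\mu_r=\frac1{\gamma(r+1)}\sum_x\int_0^\infty w_x(t)^{r+1}\,\frac{dt}{t^2}.\tag{2.8}$$

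*Proof:* For $u\ge0$,

$$u\ln u=\int_0^\infty\big[e^{-tu}-1+u(1-e^{-t})\big]\frac{dt}{t^2},$$

since both sides vanish at $0$ and $1$ and have second derivative $1/u$. Put $U_a=p_{C_a}(x)$ and $S=\sum_aU_a$. Then

$$m(\ln m-J_m)=\sum_xE\Big[S\ln S-\sum_aU_a\ln U_a\Big]=\sum_x\int_0^\infty\big[(1-w_x)^m-1+mw_x\big]\frac{dt}{t^2}.$$

Expand the power, divide by $m$, and compare with Newton's formula. This gives

$$d_r-D_r=\frac{(-1)^{r+1}}{r+1}\sum_x\int_0^\infty w_x^{r+1}\,\frac{dt}{t^2}.$$

For a family with one member, $D_r=0$ and the sum equals $\gamma(r+1)$. Thus $d_r=(-1)^{r+1}\gamma(r+1)/(r+1)\neq0$, and division yields (2.8). $\square$

## III. The List Spectrum

If the $p_i$ have disjoint supports, (2.8) gives $\mu_r=\sum_i\pi_i^{r+1}$, the $r$th moment of the random variable $\pi_C$. Our main result is that the $\mu_r$ remain moments however the distributions overlap.

*Theorem 2:* For every finite family there is exactly one probability measure $\nu$ on $(0,1]$ such that

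$$J_m=\int\lambda_m(\theta)\,d\nu(\theta)\qquad\text{for all }m\ge1.\tag{3.1}$$

Its moments are the numbers $\mu_r$, and

$$JS_\pi=\int\ln\frac1\theta\,d\nu(\theta).\tag{3.2}$$

*Proof:* By (2.7), equation (3.1) says that $\nu$ has moments $\mu_r$. This proves uniqueness. Equation (3.2) follows from (3.1) by monotone convergence.

For existence, call $w$ *admissible* if it is a nonempty finite sum

$$w(t)=\sum_ia_i(1-e^{-u_it}),\qquad a_i,u_i>0,\quad\sum_ia_i\le1.\tag{3.3}$$

We construct a nonnegative measure $\nu_w$ on $(0,1]$ such that

$$\int\theta^\sigma d\nu_w=\frac{M(\sigma)}{\gamma(\sigma+1)},\qquad M(\sigma)=\int_0^\infty w^{\sigma+1}\frac{dt}{t^2},\qquad\sigma>0.\tag{3.4}$$

Since $w(t)=w'(0)t+O(t^2)$, we have $\sigma M(\sigma)\to w'(0)$ as $\sigma\downarrow0$. Likewise $\sigma\gamma(\sigma+1)\to1$. Thus $\nu_w$ has mass $w'(0)$. Each $w_x$ is admissible and $w_x'(0)=\bar p(x)$. By Theorem 1, $\nu=\sum_x\nu_{w_x}$ is then the required measure.

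Put $v_w=-\ln w(\infty)\ge0$. For $v>v_w$ define $R(v)=1/t$, where $w(t)=e^{-v}$, and put $R(v)=0$ for $v\le v_w$. The function $R$ is continuous and nondecreasing, and it is smooth except at $v_w$. Hence it is locally absolutely continuous. Let $G(v)=e^{-v}R'(v)$. A change of variable shows that $G$ has Laplace transform $M(\sigma)$.

Theorem 8 in the Appendix supplies a positive, smooth, decreasing, convex and integrable function $\kappa$ on $(0,\infty)$ with Laplace transform $1/(\sigma\gamma(\sigma+1))$. It also shows that

$$h(y)=-e^y\kappa'(y)\quad\text{is nonincreasing.}\tag{3.5}$$

Define $N(v)=\int_0^\infty\kappa(y)G(v-y)\,dy$. Then $N\ge0$, $N(v)=0$ for $v\le v_w$, and

$$\sigma\int_0^\infty e^{-\sigma v}N(v)\,dv=\frac{M(\sigma)}{\gamma(\sigma+1)}.\tag{3.6}$$

It suffices to prove that $N'\ge0$ on $(v_w,\infty)$. For then $N$ is nondecreasing on the whole line, and the image of $dN$ under $\theta=e^{-v}$ satisfies (3.4).

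Split the integral defining $N$ at $y=\delta$, where $0<\delta<v-v_w$. This shows that $N$ is continuously differentiable on $(v_w,\infty)$, with

$$N'(v)=\int_0^\delta\kappa(y)G'(v-y)\,dy+\kappa(\delta)G(v-\delta)+\int_{-\infty}^{v-\delta}\kappa'(v-z)G(z)\,dz.\tag{3.7}$$

Consider first a single term $w_0(t)=a(1-e^{-ct})$, with associated functions $R_0,G_0,N_0$. The right side of (3.6) is then $ca^{\sigma+1}$. By uniqueness of the Laplace transform, $N_0=ca$ on $(-\ln a,\infty)$. In particular, $N_0'=0$ there.

Now fix $v>v_w$ and let $w(t_*)=e^{-v}$. By Theorem 9 in the Appendix, there is a single term $w_0$ that is tangent to $w$ at $t_*$ and satisfies $w_0\le w$ on $[t_*,\infty)$. Note that $v>-\ln a$. The function $w$ reaches each level above $e^{-v}$ no later than $w_0$ does. Hence $F=R-R_0$ satisfies

$$F\ge0\ \text{ on }(-\infty,v],\qquad F(v)=F'(v)=0.\tag{3.8}$$

Subtract from (3.7) the same formula for $N_0'(v)=0$, and let $\delta\downarrow0$. Put $\epsilon(\delta)=\int_0^\delta\kappa$, which tends to zero. Monotonicity and convexity of $\kappa$ give

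$$\delta\kappa(\delta)\le\epsilon(\delta),\qquad\delta^2|\kappa'(\delta)|\le2\delta\kappa(\delta/2)\le4\epsilon(\delta).$$

The function $G-G_0$ is smooth near $v$ and vanishes at $v$. The first two terms of the difference are therefore $O(\epsilon(\delta))$. After integration by parts, the third is

$$-e^{-v}\int_{-\infty}^{v-\delta}h(v-z)F'(z)\,dz=-e^{-v}h(\delta)F(v-\delta)-e^{-v}\int_{-\infty}^{v-\delta}h'(v-z)F(z)\,dz.$$

The boundary term is $O(\delta^2|\kappa'(\delta)|)=O(\epsilon(\delta))$. The last term, with its sign, is nonnegative by (3.5) and (3.8). Therefore $N'(v)\ge0$. $\square$

We call $\nu$ the *list spectrum* of the family. The map $G\mapsto N'$ in the proof is a general fractional derivative in the sense of Kochubei [9]. The comparison at a point of contact is modeled on the maximum principle for such operators [13].

Theorem 2 is the only restriction on a profile.

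*Theorem 3:* For a real sequence $(J_m)$ with $J_1=0$, the following are equivalent.

a) It is the profile of a pair $(C,X)$ with values in standard Borel spaces.

b) It is a termwise limit of profiles of finite families.

c) Equation (3.1) holds for some probability measure $\nu$ on $[0,1]$.

d) The numbers (2.6) satisfy $\sum_{j=0}^l(-1)^j\binom lj\mu_{r+j}\ge0$ for all $r,l\ge0$.

In case a), $I(C;X)=\int\ln(1/\theta)\,d\nu$, where both sides may be infinite.

*Proof:* Assume a). Quantize $C$ and $X$ by increasing finite partitions that generate the Borel sets. Kullback–Leibler divergences increase to their full values along such partitions [5]. By (2.4), the quantized profiles increase to $(J_m)$, which proves b). The quantized mutual informations also increase to $I(C;X)$. Exchanging the two suprema gives $I(C;X)=\sup_mJ_m$. Once c) is known, monotone convergence gives the last assertion.

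Theorem 2 and the weak compactness of probability measures on $[0,1]$ show that b) implies c). By (2.7), the equivalence of c) and d) is Hausdorff's moment theorem [22].

Finally, assume c). Let $C$ be uniform on a circle of length one, let $U$ be uniform on $[0,1]$, and let $\Theta$ have law $\nu$, all independently. Put $X=(\Theta,\,C-\Theta U)$. Given $X$, the variable $C$ is uniform on an arc of length $\Theta$, which is a point if $\Theta=0$. The argument for (2.5) now gives (3.1). $\square$

Consequently, an inequality $\sum_{m=2}^Mc_mJ_m\ge c$ holds for all families if and only if $\sum_{m=2}^M c_m\lambda_m(\theta)\ge c$ on $[0,1]$. Nonlinear relations follow as well. The range of $(\mu_1,\mu_2)$ over all pairs is $\mu_1^2\le\mu_2\le\mu_1$. With $y=J_2/\ln2\in[0,1]$, the exact range of $J_3$ is therefore

$$2y\ln\tfrac32+y^2\ln\tfrac43\le J_3\le y\ln3.\tag{3.9}$$

The spectrum also determines the $\chi^2$ information, which is $Q-1$ in the notation below.

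*Theorem 4:* For a finite family of $n$ distributions,

$$\int\frac{d\nu(\theta)}\theta=Q\le n,\qquad\text{where }Q=\sum_x\sum_i\frac{\pi_ip_i(x)^2}{\bar p(x)}.\tag{3.10}$$

*Proof:* Since $\pi_ip_i\le\bar p$, we have $Q\le n$. Let $f(u)=u\ln u$. Let $\bar U_m$ be the mean of $m$ independent copies of a bounded variable $U\ge0$ with mean $q>0$. Taylor's formula and $E|\bar U_m-q|^3=O(m^{-3/2})$ give

$$m\big(Ef(\bar U_m)-f(q)\big)\to\frac{\operatorname{Var}U}{2q}.$$

Take $U=p_C(x)$ and sum over $x$. We obtain

$$m(JS_\pi-J_m)\to(Q-1)/2.\tag{3.11}$$

Next let $U$ equal $1/\theta$ with probability $\theta$, and zero otherwise. Then

$$Ef(\bar U_m)=E\ln\frac{1+B}{m\theta}=\ln\frac1\theta-\lambda_m(\theta).$$

Thus the nonnegative function $m(\ln(1/\theta)-\lambda_m(\theta))$ tends to $(1/\theta-1)/2$. By Jensen's inequality it is at most $m\ln(1+(1/\theta-1)/m)\le1/\theta-1$. Its integral with respect to $\nu$ is the left side of (3.11). Fatou's lemma shows that $1/\theta$ is integrable, and dominated convergence gives (3.10). $\square$

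## IV. Bounds for the Generalized Jensen–Shannon Divergence

Fix a finite family with spectrum $\nu$, and let $m\ge2$. Knowing $J_2,\dots,J_m$ is equivalent to knowing $\mu_1,\dots,\mu_{m-1}$.

Define the *index* of a finitely supported measure on $(0,1]$ by counting each atom in $(0,1)$ twice and an atom at $1$ once. It is classical [4], [8] that there is a probability measure $\nu_m$ on $(0,1]$, of index at most $m$, whose first $m-1$ moments agree with those of $\nu$. If $\nu$ itself has index at most $m$, take $\nu_m=\nu$. Otherwise $\nu_m$ is the Gauss rule with $m/2$ nodes for even $m$. For odd $m$ it is the Gauss–Radau rule with one node at $1$ and $(m-1)/2$ further nodes. Put

$$L_m=\int\ln\frac1\theta\,d\nu_m(\theta).\tag{4.1}$$

*Theorem 5:* The number $L_m$ is the minimum of $I(C;X)$ over all pairs, with values in standard Borel spaces, that have the given values $J_2,\dots,J_m$. Moreover,

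$$J_m\le L_m\le JS_\pi.\tag{4.2}$$

*Proof:* We use the standard interpolation argument [8]. Let $l\le m$ be the index of $\nu_m$. Let $P$ be the polynomial of degree less than $l$ that agrees with $-\ln\theta$ at the atoms, and whose derivative also agrees at the atoms in $(0,1)$. List the nodes with multiplicity as $\theta_1,\dots,\theta_l$. For each $\theta\in(0,1]$ there is $\xi>0$ such that

$$-\ln\theta-P(\theta)=\frac{(-1)^l}{l\,\xi^l}\prod_{j=1}^l(\theta-\theta_j).$$

This is nonnegative, because $l$ is odd exactly when $1$ is a node. By Theorem 3, any pair with the given values has a spectrum $\nu'$ with the same first $m-1$ moments. Hence

$$I(C;X)\ge\int P\,d\nu'=\int P\,d\nu_m=L_m.$$

Theorem 3 also provides a pair with spectrum $\nu_m$, for which equality holds. Finally, $J_m=\int\lambda_m\,d\nu_m\le L_m$. $\square$

Rounding the atoms of $\nu_m$ to rationals shows that finite families come arbitrarily close to the extremal values. For $J_2>0$, the first two bounds are

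$$L_2=-\ln\mu_1,\qquad L_3=\frac{(1-\mu_1)^2}{1-2\mu_1+\mu_2}\ln\frac{1-\mu_1}{\mu_1-\mu_2}.\tag{4.3}$$

By Theorem 5, $L_m$ is nondecreasing in $m$. Lin [11, Theorem 8] showed that the binary entropy in bits is at most $2\sqrt{t(1-t)}$. It follows that $\mu_1\le\sum_{i,j}\pi_i\pi_j\sum_x\sqrt{p_i(x)p_j(x)}$, so every $L_m$ is at least the Bhattacharyya cutoff rate.

As an example, take $p_1=(0.9,0.1)$ and $p_2=(0.1,0.9)$ with equal weights. Then $JS_\pi\approx0.368$, and the Chernoff bound of [10] is approximately $0.223$. The sampled divergences and the new bounds are as follows.

| $m$ | 2 | 3 | 4 |
|---|---|---|---|
| $J_m$ | 0.184 | 0.249 | 0.281 |
| $L_m$ | 0.309 | 0.350 | 0.359 |

An inequality stated in the preprint [19, Section 2.2] would give $J_m\le I-\ln(1+(e^I-1)/m)$ for list families, in conflict with Theorem 5. That inequality fails for two equally weighted distributions with disjoint supports. For these, $I=\ln2$ and $J_2=\frac12\ln2>\ln\frac43$.

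## V. The Required Number of Sampled Distributions

We now estimate the error of $L_m$. The pairing of polynomial approximation with moment matching is borrowed from work on entropy estimation [7], [23]. The resulting threshold $\sqrt n$ parallels the one for approximate inclusion–exclusion [12].

*Theorem 6:* For a finite family of $n$ distributions and $m\ge2$,

$$0\le JS_\pi-L_m\le\ln\Big(1+\frac{2Q}{m^2}\Big)\le\ln\Big(1+\frac{2n}{m^2}\Big).\tag{5.1}$$

*Proof:* Let $T_m$ be the Chebyshev polynomial and put $V(\theta)=(1+T_m(1-2\theta))/2$. Then $0\le V\le1$ on $[0,1]$, and $V(-\sinh^2a)=\cosh^2ma$. Since $\sinh2a\le(2/m)\sinh ma$ for $a\geq0$,

$$\int_0^\infty\frac{dz}{V(-z)}=\int_0^\infty\frac{\sinh2a}{\cosh^2ma}\,da\le\frac2{m^2}.$$

For $\theta\in(0,1]$ define

$$\eta(\theta)=\int_0^\infty\frac{V(\theta)}{V(-z)(\theta+z)}\,dz.$$

The density $1/V(-z)$ is at most one and has mass at most $2/m^2$. Since $1/(\theta+z)$ decreases in $z$,

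$$0\le\eta(\theta)\le\int_0^{2/m^2}\frac{dz}{\theta+z}=\ln\Big(1+\frac2{m^2\theta}\Big).\tag{5.2}$$

On the other hand,

$$-\ln\theta-\eta(\theta)=\int_0^\infty\Big[\frac{V(-z)-V(\theta)}{V(-z)(\theta+z)}-\frac1{1+z}\Big]dz.$$

The integrand is a polynomial in $\theta$ of degree at most $m-1$. The integral is therefore such a polynomial too, and it has the same mean under $\nu$ and $\nu_m$. Thus

$$JS_\pi-L_m=\int\eta\,d\nu-\int\eta\,d\nu_m\le\int\eta\,d\nu.$$

Now apply (5.2), Jensen's inequality and Theorem 4. $\square$

For $n$ equally weighted distributions with disjoint supports, $JS_\pi-J_m\ge\ln(n/m)$. A bounded error thus requires $m$ of order $n$ for $J_m$, but only of order $\sqrt n$ for $L_m$. The next theorem shows that the latter order cannot be reduced. Its choice of nodes follows Špalek [21].

*Theorem 7:* Let $m\ge2$ and $n\ge20m^2$. There are two finite families, each of $n$ equally weighted distributions, that have the same $J_2,\dots,J_m$ and whose generalized Jensen–Shannon divergences differ by at least

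$$\frac17\ln\frac n{20m^2}.\tag{5.3}$$

*Proof:* Let $\mathcal T=\{j^2:0\le j\le m-1\}\cup\{2\}$, a set of $m+1$ points. Define $\omega_\tau$ by the partial fraction expansion

$$\frac1{y\prod_{\tau\in\mathcal T\setminus\{0\}}(1+y/\tau)}=\sum_{\tau\in\mathcal T}\frac{\omega_\tau}{y+\tau}.\tag{5.4}$$

The left side is $O(y^{-m-1})$ at infinity. Hence $\sum_\tau\omega_\tau\tau^r=0$ for $0\le r\le m-1$.

We have $\omega_0=1$ and $|\omega_\tau|=\prod_{\tau'\ne0,\tau}|1-\tau/\tau'|^{-1}$ for $\tau\ne0$. Extending the product to all squares can only increase it. Euler's product for the sine gives

$$\prod_{i\ge1,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac12,\qquad\prod_{i\ge1}\Big|1-\frac2{i^2}\Big|=\frac{|\sin\pi\sqrt2|}{\pi\sqrt2}>\frac15.$$

Since $\sum_{j\ge1}|j^2-2|^{-1}\le\frac32+\sum_{j\ge3}\frac1{j(j-1)}=2$, it follows that

$$W=\sum_\tau|\omega_\tau|\le1+5+\sum_{j\ge1}\frac4{|j^2-2|}\le14.$$

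Let $b=\lfloor n/m^2\rfloor$, and assign to $\tau$ the list size $1+b\tau\le n$. The positive and negative parts of $2\omega/W$ are probability distributions on these sizes. By (2.7), the two mixed list families that they define have the same $J_2,\dots,J_m$. Their divergences differ by $2/W$ times

$$-\sum_\tau\omega_\tau\ln\Big(\tau+\frac1b\Big)=\int_{1/b}^\infty\sum_\tau\frac{\omega_\tau}{y+\tau}\,dy.$$

Because $\sum_{\tau\ne0}1/\tau<2.2$, the function (5.4) is at least $e^{-2.2y}/y$ for $y>0$. The integral is therefore at least $\int_{1/b}^1(1/y-2.2)\,dy\ge\ln b-2.2$. Since $b\ge n/(2m^2)$, this exceeds $\ln(n/(20m^2))$. $\square$

## VI. Conclusion

The expected Jensen–Shannon divergences of independently sampled distributions are described completely by one probability measure, the list spectrum. This description yields their joint range and the best lower bound they provide for the divergence of the whole family.

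The bounds use high-order differences of exact expectations. We have not studied their sensitivity to sampling error, and they do not circumvent the statistical limits in [14]. We also leave open whether Theorem 2 has analogues for sampling without replacement and for quantum states.

## Appendix

*Theorem 8:* There is a nonzero measure $\rho\geq0$ on $[0,\infty)$, with $\int(1+b)^{-1}d\rho(b)<\infty$, such that $\kappa(y)=\int e^{-(1+b)y}d\rho(b)$ satisfies

$$\int_0^\infty e^{-\sigma y}\kappa(y)\,dy=\frac1{\sigma\gamma(\sigma+1)},\qquad\sigma>0.\tag{A.1}$$

In particular, $\kappa$ is positive, smooth, decreasing, convex and integrable on $(0,\infty)$, and $-e^y\kappa'(y)=\int(1+b)e^{-by}d\rho(b)$ is nonincreasing.

*Proof:* For $0<a<1$, the power series of $1-(1-z)^a$ has positive coefficients that sum to one. Integrating over $a$, we obtain

$$\frac z{-\ln(1-z)}=\int_0^1(1-z)^a\,da=\sum_{j\ge1}g_j(1-z^j),\qquad 0<z<1,$$

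where $g_j>0$ and $\sum_jg_j=1$. (These are the absolute values of the Gregory coefficients.) Dividing by $1-z$ and letting $z\uparrow1$ shows that $\sum_jjg_j=\infty$.

Integration by parts and the substitution $z=1-e^{-t}$ give

$$\gamma(s)=s\int_0^1\frac{z^{s-1}\,dz}{-\ln(1-z)}=s\sum_{j\ge1}g_j\Big(\frac1{s-1}-\frac1{s-1+j}\Big).$$

Thus, for $s>1$, the product $(s-1)\gamma(s)$ equals

$$\phi(s)=g_1+\sum_{j\ge2}jg_j\,\frac s{s+j-1}.\tag{A.2}$$

We use the following case of the theorem that the reciprocal of a complete Bernstein function is a Stieltjes function [20, Theorem 7.3]. Suppose that $\phi(s)=c_0+\int_{(0,\infty)}\frac s{s+t}\,d\alpha(t)$, where $c_0>0$, $\alpha\ge0$ and $\int(1+t)^{-1}d\alpha<\infty$. Then

$$\frac1{\phi(s)}=c_1+\int_{[0,\infty)}\frac{d\rho(b)}{s+b},\qquad s>0,$$

where $c_1\ge0$, $\rho\ge0$ and $\int(1+b)^{-1}d\rho<\infty$.

This applies to (A.2), because $\sum_jg_j=1$. Since $\phi(\infty)=\sum_jjg_j=\infty$, we have $c_1=0$. Putting $s=\sigma+1$ proves (A.1). $\square$

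*Theorem 9:* Let $w$ have the form (3.3), and let $t_*>0$. There are $a\in(0,1]$ and $c>0$ such that $w_0(t)=a(1-e^{-ct})$ satisfies

$$w_0(t_*)=w(t_*),\qquad w_0'(t_*)=w'(t_*),\qquad w_0\le w\ \text{ on }[t_*,\infty).\tag{A.3}$$

*Proof:* Strict concavity gives $0<w'(t_*)/w(t_*)<1/t_*$. The ratio $w_0'(t_*)/w_0(t_*)=c/(e^{ct_*}-1)$ takes every value in this interval. We can therefore choose $c$, and then $a>0$, so that the two equalities hold. The difference is

$$w(t)-w_0(t)=\big(w(\infty)-a\big)-\sum_ia_ie^{-u_it}+ae^{-ct}.$$

If it vanishes identically, there is nothing more to prove. Otherwise we apply Descartes' rule for exponential sums [17, Part V]. The number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent.

There is a zero at $0$ and a zero of multiplicity at least two at $t_*$. After equal exponents are combined, at most one of the nonconstant terms has a positive coefficient. Three sign changes are thus possible only if $w(\infty)-a>0$, and four are impossible. Hence $a<1$, and $w-w_0$ has no zero in $(t_*,\infty)$. Its limit at infinity is positive, so it is positive on that interval. $\square$
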